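# Which Communities Are Invisible to Overlap Subgraphs?

Claude

*Autonomous unpublished manuscript*

## Abstract

Structural coefficients, introduced with GraphSNN, let a message-passing network inspect the overlap between the neighborhoods of adjacent vertices. We determine which community structures can still pass for an Erdős–Rényi graph, however these coefficients are designed. We consider featureless block models of edge density $n^{-\alpha}$, and networks with bounded coefficients, fixed width, Lipschitz layers, mean aggregation and depth $o(\log n)$. For every $0<\alpha<1$ and four levels of local information, we find the exact set of rational community patterns that some block model hides. The answer is governed by finite exchangeability. Below density $n^{-1/3}$, the full isomorphism type of an overlap subgraph leaves the same patterns hidden as the two counts used by GraphSNN, including two disconnected halves. From $n^{-1/3}$ upward, those counts still miss the disconnected halves, while adding a count of 4-cycles leaves no nontrivial pattern hidden. For networks on cliques of bounded size, including GraphSNN, we prove a corresponding characterization on deterministic graphs of small constant density, with no restriction on depth or continuity.

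## 1 Introduction

A message-passing Graph Neural Network (GNN) updates each vertex from the multiset of features around it. Its power is bounded by the Weisfeiler-Lehman test, 1-WL (Xu et al., 2019; Morris et al., 2019). In particular, it cannot tell a regular expander from a disconnected regular graph of the same order and degree.

Wijesinghe & Wang (2022) proposed an economical way past this bound. Let $S_v$ be the subgraph induced by a vertex $v$ and its neighbors. An edge $vu$ has an *overlap subgraph* $S_{vu}=S_v\cap S_u=(V_{vu},E_{vu})$, and the message along this edge receives a *structural coefficient* $\omega(S_v,S_{vu})$. Their model, GraphSNN, computes $\omega$ from $|V_{vu}|$ and $|E_{vu}|$, and their framework allows many other choices.

Communities seem to be an easy target for such coefficients. If a random graph is replaced by two disjoint random graphs of half the order and the same degree, the expected number of triangles on an edge doubles. This leads us to ask: *which community structures is a structural coefficient guaranteed to reveal, and how much can a better coefficient add?*

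Our answer rests on three observations. (i) If all edges lie in equally many $k$-cliques, then a random $k$-clique extends the community labels of a random edge to an exchangeable sequence of length $k$. (ii) This is the only constraint that cliques impose. Quadratic equations over finite fields can cancel every other effect of the communities on clique counts. (iii) When the common neighbors of an edge span a subcritical random graph, cancelling these effects up to $k=4$ conceals the communities from the entire overlap subgraph.

**Contributions.** All results concern graphs without input features and community patterns with rational entries.

- We introduce a hierarchy of community patterns. We show that a pattern is compatible with Erdős–Rényi clique extension counts up to order $k$ exactly when it is $k$-extendable (Section 2 and Theorems 1-2).
- We determine the patterns that can be hidden from stable networks at every density $n^{-\alpha}$, $0<\alpha<1$, for four levels of local information. In this worst-case sense, the counts of GraphSNN are as good as the whole overlap subgraph exactly when $\alpha>1/3$ (Section 3 and Theorem 3).
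- We construct pairs of graphs, one quasirandom and one with any prescribed 4-extendable pattern, on which GraphSNN has identical outputs at every depth. The construction extends to clique networks of every order, and its range of patterns is optimal for these classes (Section 4 and Theorem 4).

**Related work.** Earlier limitations of GraphSNN are given by particular examples. Liu et al. (2024) and Xu et al. (2024) noted that its coefficient confuses non-isomorphic overlap subgraphs. Zhang et al. (2023) showed that refinement by overlap subgraphs cannot decide biconnectivity. These results do not compare against a random graph or describe all the structures that are missed.

On random graphs, Magner et al. (2020) and Keriven et al. (2021) studied the failure of standard GNNs on models with matching degrees. The first column of our Table 1 is a version of this known phenomenon. The other three columns concern networks beyond 1-WL. Bangachev & Bresler (2025) test block models with global signed subgraph counts, which are not confined to one neighborhood.

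In the theory of quasirandom graphs (Chung et al., 1989), Shapira & Tyomkyn (2021) showed that global clique counts do not force quasirandomness. Their examples are irregular, so degrees expose them. Reiher & Schacht (2019) and Li & Liu (2026) showed that edge-rooted densities do force quasirandomness when they equal a positive constant on almost *all* pairs. A structural coefficient observes adjacent pairs only, and our constructions exploit this difference.

## 2 A Hierarchy of Community Patterns

In this section, we classify community patterns and relate the classes to clique counts.

**Definition 1.** A *pattern* is a symmetric probability distribution $P$ on $[c]\times[c]$ whose marginal $\pi$ is positive. A regular graph *has pattern* $P$ if its vertices can be labelled by $[c]$ so that the labels on a uniformly random ordered edge have law $P$.

Let $\mathcal P$ be the class of all patterns. Let $\mathcal I$ be the class of *trivial* patterns, those with $P=\pi\otimes\pi$. We write $P^\theta$ for two equal communities with a fraction $\theta$ of the edges between them. Thus $P^0$ describes two disconnected halves.

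**Definition 2.** $P$ is *$k$-extendable*, written $P\in\mathcal E_k$, if there is an exchangeable sequence $(A_1,\dots,A_k)$ with $(A_1,A_2)\sim P$. It is *triangle-supported*, written $P\in\mathcal T$, if there is an exchangeable triple with $A_1\sim\pi$ and $P(A_1,A_2)>0$ almost surely.

**Theorem 1.** *For every $k\ge3$, we have $\mathcal I\subsetneq\mathcal E_{k+1}\subsetneq\mathcal E_k\subsetneq\mathcal T\subsetneq\mathcal P$. Moreover, $P^\theta\in\mathcal E_k$ if and only if $\theta\le\lfloor k^2/4\rfloor/\binom k2$.*

A pattern leaves the fine structure of a graph open. We describe this structure by a block model.

**Definition 3.** A *block model* consists of a finite set $\Omega$ of types, a positive probability vector $\nu$, and a symmetric nonnegative matrix $B$ with $\sum_z\nu(z)B(x,z)=1$ for all $x$. It *has pattern* $P$ if some map $\Omega\to[c]$ sends its *edge law* $\nu(x)\nu(y)B(x,y)$ to $P$.

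The row condition gives every type the same expected degree. A *clique of $B$* is a tuple $(x_1,\dots,x_j)$ with $B(x_i,x_l)>0$ for all $i\ne l$. We call $B$ *$k$-balanced* if every clique with $j<k$ satisfies

$$\sum_z\nu(z)\prod_{i=1}^jB(x_i,z)=1.\tag{1}$$

This says that cliques have as many common neighbors as in the constant model $B\equiv1$. We also use the triangle density at a type,

$$\Delta(x)=\sum_{y,z}\nu(y)\nu(z)B(x,y)B(x,z)B(y,z).$$

The next lemma rescales the cliques of one size by any rational factor, uniformly, without affecting smaller cliques. Expectations over finite sets are uniform.

**Lemma 1.** *Let $s\ge3$ and let $\gamma\ge0$ be rational. There are nonempty finite sets $X_1,\dots,X_s$, an integer $m\ge1$, and functions $g_{ij}:X_i\times X_j\to\{0,m\}$ for $i\neq j$, with $g_{ij}(x,y)=g_{ji}(y,x)$, such that the following holds. If $I\subsetneq[s]$, $l\notin I$, and $(x_i)_{i\in I}$ satisfies $g_{ij}(x_i,x_j)>0$ for all distinct $i,j\in I$, then*

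$$\mathbb E_{x_l\in X_l}\prod_{i\in I}g_{il}(x_i,x_l)=\begin{cases}\gamma&\text{if }|I|=s-1,\\1&\text{otherwise.}\end{cases}$$

Combining these gadgets lets us prescribe all clique weights at once.

**Lemma 2.** *Let $\Theta$ be a finite set of tags. Let $w$ assign nonnegative rationals to its subsets, with $w(K)=1$ for $|K|\le1$ and with support closed under taking subsets. There are disjoint nonempty finite sets $\Omega_t$, $t\in\Theta$, and a symmetric nonnegative rational matrix $B$ on their union, zero on each $\Omega_t\times\Omega_t$, with the following property. If a clique $(x_1,\dots,x_j)$ of $B$ has tag set $K$, then $w(K)>0$ and*

$$\mathbb E_{z\in\Omega_t}\prod_{i=1}^jB(x_i,z)=\frac{w(K\cup\{t\})}{w(K)}\qquad\text{for all }t\notin K.\tag{2}$$

**Theorem 2.** *Let $P$ be a rational pattern and $k\ge3$. (a) Some $k$-balanced block model has pattern $P$ if and only if $P\in\mathcal E_k$. (b) Some block model with $\Delta\equiv1$ has pattern $P$ if and only if $P\in\mathcal T$. In both cases $\nu$ and $B$ can be chosen rational.*

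All proofs are in Appendix B.

## 3 Limits of the Generalised Message-Passing Framework

In this section, we allow the structural coefficient to be any bounded function of the information available to it.

Fix $0<\alpha<1$ and put $p=n^{-\alpha}$. In the random graph $G(n,pB)$, the $n$ vertices receive independent types from $\nu$. Pairs of types $x,y$ are then joined independently with probability $pB(x,y)$. The constant model gives the Erdős–Rényi graph $G(n,p)$.

Let $L_v$ be the graph induced by the neighbor set $\mathcal N(v)$, and let $L_{vu}$ be the graph induced by $\mathcal N(v)\cap\mathcal N(u)$. Writing $\vee$ for the join, we have $S_v=K_1\vee L_v$ and $S_{vu}=K_2\vee L_{vu}$. Following the hierarchy of Wijesinghe and Wang, we consider four increasingly informative *views* of an ordered edge $(v,u)$:

1. **Subtree:** the degree of $v$.
2. **Count:** the degree of $v$, together with $|V_{vu}|$ and $|E_{vu}|$.
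3. **Overlap:** the degree of $v$ and the isomorphism type of $S_{vu}$.
4. **Subgraph:** the isomorphism type of $S_v$, with $v$ and $u$ marked.

The coefficient of GraphSNN uses the count view. Every isomorphism-invariant $\omega(S_v,S_{vu})$ is a function of the subgraph view.

A *stable network* has a fixed width $d$ and a depth $\ell=o(\log n)$. For each $n$, it has an arbitrary function $\omega$ from views to $[0,1]^d$. Starting from $h_v^{(0)}=0$, it computes

$$m_v^{(t)}=\frac1{|\mathcal N(v)|}\sum_{u\in\mathcal N(v)}\mathrm{MSG}_t\big(h_v^{(t)},h_u^{(t)},\omega(\mathrm{view}(v,u))\big),\tag{3}$$

$$h_v^{(t+1)}=\mathrm{COMBINE}_t\big(h_v^{(t)},m_v^{(t)}\big),\tag{4}$$

and outputs $\frac1n\sum_vh_v^{(\ell)}$. An empty average is zero. The maps $\mathrm{MSG}_t$ and $\mathrm{COMBINE}_t$ take values in $[0,1]^d$. They may depend on $n$, but their Lipschitz constants are bounded uniformly in $n$ and $t$. Stability keeps the question local: without it, a network can turn random fluctuations into vertex identifiers (cf. Babai et al., 1980).

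A block model is *invisible* to a view if, for every stable network using that view, $G(n,pB)$ and $G(n,p)$ can be coupled so that the expected distance between the outputs tends to zero. A pattern *can be hidden* if some invisible block model has that pattern.

**Theorem 3.** *Let $0<\alpha<1$. A rational pattern can be hidden from a view if and only if it belongs to the class in Table 1. For $\alpha\le1/3$, the count view together with the number of 4-cycles in $L_{vu}$ already leaves only trivial patterns hidden.*

| Density $p=n^{-\alpha}$ | Subtree | Count | Overlap | Subgraph |
|---|---|---|---|---|
| $2/3<\alpha<1$ | $\mathcal P$ | $\mathcal P$ | $\mathcal P$ | $\mathcal P$ |
| $3/5<\alpha\le2/3$ | $\mathcal P$ | $\mathcal P$ | $\mathcal P$ | $\mathcal T$ |
| $1/2<\alpha\le3/5$ | $\mathcal P$ | $\mathcal P$ | $\mathcal P$ | $\mathcal E_3$ |
| $2/5<\alpha\le1/2$ | $\mathcal P$ | $\mathcal E_3$ | $\mathcal E_3$ | $\mathcal I$ |
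| $1/3<\alpha\le2/5$ | $\mathcal P$ | $\mathcal E_4$ | $\mathcal E_4$ | $\mathcal I$ |
| $0<\alpha\le1/3$ | $\mathcal P$ | $\mathcal E_4$ | $\mathcal I$ | $\mathcal I$ |

Table 1: The patterns that can be hidden from stable networks. A smaller class means a stronger view.

The count and overlap columns agree for $\alpha>1/3$. In this range, a better function of the overlap subgraph may expose particular block models, but it cannot exclude any further pattern. Even a coefficient that reads all of $S_v$ can miss two disconnected halves when $\alpha>1/2$.

## 4 GraphSNN

GraphSNN uses sum aggregation, and its expressiveness was analysed through exact equality of outputs. We now give a result in that setting.

**Model class.** A *clique network of order $k$* keeps a feature for every ordered clique of size $0\le j\le k$. Initial features depend only on $j$. Each layer updates a clique by an arbitrary function of two inputs: the list of features of its ordered subtuples and, if $j<k$, the multiset of features of its one-vertex extensions. The output is the feature of the empty clique. Depth and width are unrestricted.

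GraphSNN with constant input features is a clique network of order 4. Indeed, an edge lying in $a$ triangles and $b$ copies of $K_4$ has $|V_{vu}|=2+a$ and $|E_{vu}|=1+2a+b$. Normalizing the coefficients and aggregating the messages only require exchanges between vertices and edges.

**Graph design.** Take a rational $k$-balanced block model from Theorem 2, and duplicate types so that $\nu$ is uniform. Fix a rational $0<p\le1/\max B$ and a positive integer $M$ such that $Mp$ and all $MpB(x,y)$ are integers. For $R\ge k$, the graph $H_R$ has vertex set $\Omega\times[R]\times\mathbb Z_M^R$, with

$$(x,i,f)\sim(x',i',f')\iff i\ne i'\ \text{ and }\ \big(f(i')+f'(i)\bmod M\big)<MpB(x,x').\tag{5}$$

The graph $G_R$ is defined on the same vertex set with $B$ replaced by $1$.

**Expressiveness analysis.** A graph sequence is *$p$-quasirandom* if the homomorphism density of every fixed graph $F$ tends to $p^{e(F)}$.

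**Theorem 4.** *For a rational pattern $P$ and $k\ge3$, the following are equivalent:*

1. *$P$ is $k$-extendable.*
2. *For some constant $p>0$, there are a $p$-quasirandom sequence $(G_R)$ and regular graphs $(H_R)$ with pattern $P$ such that every clique network of order $k$ has the same output on $G_R$ and $H_R$, for all $R$.*

*If these hold, every sufficiently small rational $p>0$ works.*

Since $P^0\in\mathcal E_k$ for every $k$, no fixed order separates all quasirandom graphs from graphs with two disconnected halves.

## 5 Numerical Examples

**Two disconnected halves.** For $P^0$ and $k=4$, the construction divides each half into four tags of mass $1/8$. Table 2 lists the weights of sets of tags within one half. Sets that meet both halves have weight zero.

| Size | Weight $w$ | Factor $\gamma$ | Polynomial used in Lemma 1 | $m$ |
|---|---|---|---|---|
| 2 | $8/3$ | $8/3$ | none | – |
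| 3 | $32/3$ | $(3/4)^2$ | $u_1u_2+u_3^2+u_3u_4+u_4^2$ over $\mathbb F_2$, twice | 4 |
| 4 | $256/3$ | $(4/3)^3$ | $u_1^2+u_2^2-1$ over $\mathbb F_3$, three times | 27 |

Table 2: Exact parameters of a disconnected 4-balanced model.

The three instances of Eq. 1 read $\frac38\cdot\frac83=\frac28\cdot4=\frac18\cdot8=1$. Two tags in a half lie in two triples and one quadruple of that half, so every nonzero entry of $B$ is $\frac83\cdot4^2\cdot27=1152$. Theorem 4 therefore applies to GraphSNN at every rational density $0<p\le1/1152$.

**Two interacting halves.** For rational $\theta$ and $1/3<\alpha\le1/2$, the pattern $P^\theta$ can be hidden from the overlap view exactly when $\theta\le2/3$. Overlap coefficients thus always reveal a bisection that cuts more than two thirds of the edges. They give no guarantee for a small cut, even an empty one.

## 6 Conclusions

We have determined which rational community patterns can escape stable networks with structural coefficients, and which can escape unrestricted clique networks. For stable networks, $n^{-1/3}$ is the density at which a richer description of overlap subgraphs begins to improve on the counts of GraphSNN.

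These are worst-case results, and the hiding models have many blocks and a specially designed fine structure. We have not determined the largest density in Theorem 4. We have also not classified arbitrary functions of the whole multiset of overlap subgraphs at a vertex, whose power lies between the last two columns of Table 1.

## Appendix

## A. Connections to Previous Work

Lemma 1 combines two classical ideas. Its linear constraints are those of the Cai–Fürer–Immerman (1992) construction. Its use of a quadratic form to suppress cliques goes back to Behrend (1946), and was developed for larger cliques by Gowers & Janzer (2021).

Graphs in which cliques of equal size have equally many common neighbors are the hyper-regular graphs studied by Friedgut & Iluz (2020). The product in Lemma 2 is a weighted form of their partite product. Here we additionally prescribe the community pattern and match the parameters of a quasirandom graph.

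Extendability is a standard notion in finite exchangeability (Diaconis & Freedman, 1980). Lemma 3 below is a simple case of the second moment method for block models (Mossel et al., 2015; Banks et al., 2016).

## B. Proofs for Lemmas and Theorems

### Proof for Theorem 1

Independent labels extend a trivial pattern. The other inclusions follow by discarding coordinates.

Among $k$ binary labels, at most $\lfloor k^2/4\rfloor$ pairs disagree, which gives the bound on $\theta$. It is attained by a uniformly random split into parts of sizes $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$, with the two labels assigned by a fair coin. Mixing with a constant sequence whose label is uniform gives every smaller $\theta$.

For strictness, $P^0\in\mathcal E_{k+1}\setminus\mathcal I$. The uniform law on pairs of distinct elements of $[k]$ lies in $\mathcal E_k\setminus\mathcal E_{k+1}$. A constant triple shows that $P^{3/4}\in\mathcal T$, although $P^{3/4}\notin\mathcal E_3$. Finally, $P^1\notin\mathcal T$. □

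### Proof for Lemma 1

Let $q$ be prime and let $Q$ be a polynomial of degree at most two on $\mathbb F_q^D$. Each monomial of $Q(u_1+\dots+u_s)$ involves at most two of the vectors $u_i$. Hence we can write

$$Q(u_1+\dots+u_s)=\sum_{i<j}Q_{ij},$$

where $Q_{ij}=Q_{ji}$ depends only on $u_i$ and $u_j$. Let $X_i$ consist of all tuples $(u_i,(z_{ij})_{j\ne i})$ with $u_i\in\mathbb F_q^D$, $z_{ij}\in\mathbb F_q$ and $\sum_{j\ne i}z_{ij}=0$. Put

$$g_{ij}=q\cdot\mathbf 1[z_{ij}+z_{ji}=Q_{ij}].$$

If $|I|\le s-2$, the coordinates $(z_{li})_{i\in I}$ are independent and uniform given $u_l$. The expectation is therefore 1.

If $|I|=s-1$, then for each $u_l$ the equations prescribe every coordinate $z_{li}=Q_{il}-z_{il}$. The constraints within $I$ give

$$\sum_{i\in I}z_{il}=-\sum_{\{i,j\}\subseteq I}(z_{ij}+z_{ji})=-\sum_{\{i,j\}\subseteq I}Q_{ij}.$$

The prescribed coordinates thus sum to $Q(u_1+\dots+u_s)$, and they define an element of $X_l$ exactly when this value is zero. Since $u_l$ is uniform, the expectation is

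$$q^{s-1}q^{-(s-2)}\Pr_u[Q(u)=0]=q\Pr_u[Q(u)=0].$$

The constants $Q=0$ and $Q=1$ give $\gamma=q$ and $\gamma=0$. The norm form of $\mathbb F_{q^2}$ over $\mathbb F_q$ is quadratic and vanishes only at the origin, so it gives $\gamma=1/q$. Taking Cartesian products of the sets and products of the functions multiplies the values of $\gamma$. Every nonnegative rational arises in this way. □

### Proof for Lemma 2

Define $\gamma(S)$ by induction on $|S|$. If all proper subsets of $S$ have positive weight, put $\gamma(S)=w(S)/\prod_{S'\subsetneq S}\gamma(S')$. Otherwise put $\gamma(S)=1$. Every set of weight zero contains a minimal such set, whose factor is zero. Hence

$$w(K)=\prod_{S\subseteq K}\gamma(S)\qquad\text{for all }K.$$

For each $S$ with $|S|\ge3$, apply Lemma 1 with value $\gamma(S)$ and with parts $X_t^S$ indexed by $t\in S$. Let $\Omega_t$ be a copy of $\prod_{S\ni t,\,|S|\ge3}X_t^S$. For $x\in\Omega_t$ and $x'\in\Omega_{t'}$ with $t\ne t'$, put

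$$B(x,x')=\gamma(\{t,t'\})\prod_{S\supsetneq\{t,t'\}}g^S_{tt'}(x_S,x'_S).$$

Fix a clique with tag set $K$, and let $t\notin K$. The coordinates of a uniform $z\in\Omega_t$ are independent. By Lemma 1, the gadget of $S\ni t$ contributes $\gamma(S)$ to the expectation in Eq. 2 if $S\subseteq K\cup\{t\}$, and contributes 1 otherwise. Including the pair factors, the expectation equals $\prod_{t\in S\subseteq K\cup\{t\}}\gamma(S)$.

Multiplying this by $w(K)$ gives $w(K\cup\{t\})$. If the clique extends into $\Omega_t$, the expectation is positive. By induction, the tag set of every clique has positive weight, and Eq. 2 follows. □

### Proof for Theorem 2

*Necessity.* Give a $j$-tuple of types the weight

$$\prod_i\nu(x_i)\prod_{i<l}B(x_i,x_l).\tag{6}$$

For $B(x,y)>0$, let $\kappa_j(x,y)$ be the total weight of the tuples beginning with $(x,y)$, divided by $\nu(x)\nu(y)B(x,y)$. If $\kappa_j\equiv1$, then Eq. 6 is an exchangeable probability law whose pair marginal is the edge law. If $\Delta\equiv1$, then Eq. 6 with $j=3$ is an exchangeable law on cliques with marginal $\nu$. Passing to community labels gives

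$$\kappa_j\equiv1\ \Rightarrow\ P\in\mathcal E_j,\qquad\qquad\Delta\equiv1\ \Rightarrow\ P\in\mathcal T.\tag{7}$$

Repeated use of Eq. 1 shows that a $k$-balanced model has $\kappa_k\equiv1$.

*Sufficiency in (a).* The exchangeable extensions of $P$ form a nonempty rational polytope, so we may choose one with a rational law. Take $\Theta=[k]\times[c]$. Put $w(K)=0$ if two tags of $K$ share their first coordinate. Otherwise put

$$w\big(\{(i_1,a_1),\dots,(i_j,a_j)\}\big)=\frac{k^j\,(k-j)!}{k!}\cdot\frac{\Pr[A_1=a_1,\dots,A_j=a_j]}{\pi_{a_1}\cdots\pi_{a_j}}.\tag{8}$$

Apply Lemma 2, and spread mass $\pi_a/k$ uniformly over $\Omega_{(i,a)}$. A clique of size $j<k$ leaves $k-j$ first coordinates unused. By Eq. 2, the left side of Eq. 1 is

$$(k-j)\sum_a\frac{\pi_a}{k}\cdot\frac{k}{k-j}\cdot\frac{\Pr[A_{j+1}=a\mid A_1=a_1,\dots,A_j=a_j]}{\pi_a}=1.$$

The case $j=1$ is the row condition of Definition 3. The edge law gives the label pair $(a,b)$ mass

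$$k(k-1)\cdot\frac{\pi_a\pi_b}{k^2}\cdot\frac{k}{k-1}\cdot\frac{P(a,b)}{\pi_a\pi_b}=P(a,b).$$

*Sufficiency in (b).* Choose a triple witnessing $P\in\mathcal T$, again with a rational law. Use Eq. 8 with $k=3$, taking the probabilities from $P$ when $j=2$ and from the triple when $j=3$. The support of $w$ is closed under subsets by the definition of $\mathcal T$. The row condition and the pattern follow as above. If $x$ has label $a$, two applications of Eq. 2 give

$$\Delta(x)=2\sum_{b,b'}\frac{\pi_b\pi_{b'}}9\cdot\frac92\cdot\frac{\Pr[A_1=a,A_2=b,A_3=b']}{\pi_a\pi_b\pi_{b'}}=1.\qquad\square$$

### Proof for Theorem 3

A quantity is *negligible* if it is $O(n^{-\eta})$ for some $\eta>0$. Constants may depend on $B$ and $\alpha$. The *cost* of replacing one law by another is their total variation distance. We use three standard facts about Poisson variables.

- **(P1)** Replacing a sum of independent Bernoulli variables, each with parameter at most $\varepsilon$, by a Poisson variable of the same mean costs at most $\varepsilon$ (Barbour & Hall, 1984).
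- **(P2)** Replacing $\mathrm{Po}(a)$ by $\mathrm{Po}(b)$ costs at most $\min\{|a-b|,|\sqrt a-\sqrt b|\}$. These are the coupling and Hellinger bounds.
- **(P3)** Shifting $\mathrm{Po}(a)$ by one costs its largest atom, which is at most $a^{-1/2}$. Consequently, if $X\sim\mathrm{Po}(a)$ is independent of $(Y,Z)$ and $Y$ is integer-valued, then replacing the summand $Y$ in $(X+Y,Z)$ by an independent copy costs at most $\sqrt{2\operatorname{Var}(Y)/a}$.

**Lemma 3.** *Let $\nu'$ be a law on $\Omega$ with $\sum_z\nu'(z)B(x,z)=1$ for every $x$ in its support. With types drawn from $\nu'$, replacing $G(N,pB)$ by $G(N,p)$ costs $O(\sqrt{Np})$.*

*Proof.* We may assume that $N\ge2$ and that $Np$ is below a small constant. Let $\zeta_1,\dots,\zeta_N$ be independent samples of $\nu'\otimes\nu'$. On the support of this law, put

$$D\big((x,x'),(y,y')\big)=(B(x,y)-1)(B(x',y')-1).$$

Expanding the square of the likelihood ratio shows that its second moment under $G(N,p)$ is

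$$\mathbb E\prod_{i<j}\Big(1+\frac p{1-p}D(\zeta_i,\zeta_j)\Big)\le\mathbb E\exp\Big(\frac p{1-p}\sum_{i<j}D(\zeta_i,\zeta_j)\Big).$$

Let $Y$ be the vector of value counts of the $\zeta_i$, minus its mean. Since $D$ annihilates $\nu'\otimes\nu'$, the last sum equals $\frac12Y^{\mathsf T}DY+O(N)$. By Hoeffding's inequality, $\|Y\|^2/N$ has an exponential tail, uniformly in $N$. The second moment is therefore $1+O(Np)$, and Cauchy–Schwarz gives the claim. □

For the sufficiency part, we consider the following cases.

| Case | View | Range | Assumption on $B$ |
|---|---|---|---|
| (a) | subtree | all $\alpha$ | none |
| (b) | overlap | $\alpha>1/2$ | none |
| (c) | overlap | $2/5<\alpha\le1/2$ | 3-balanced |
| (d) | overlap | $1/3<\alpha\le2/5$ | 4-balanced |
| (e) | count | $\alpha\le1/3$ | 4-balanced |
| (f) | subgraph | $\alpha>2/3$ | none |
| (g) | subgraph | $3/5<\alpha\le2/3$ | $\Delta\equiv1$ |
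| (h) | subgraph | $1/2<\alpha\le3/5$ | 3-balanced |

Let $\sigma_v$ be the degree of $v$ in (a)-(e), and the isomorphism type of $L_v$ in (f)-(h). Let $\tau_{vu}$ be the isomorphism type of $L_{vu}$ in (b)-(d), its numbers of vertices and edges in (e), and a constant otherwise.

**Lemma 4.** *In each case there are laws $\rho_n,\rho'_n$, not depending on $B$, with the following property. For distinct $v,u,u'$, conditioned on $vu$ and $vu'$ being edges, the law of $(\sigma_v,\sigma_u,\sigma_{u'},\tau_{vu},\tau_{vu'})$ is within negligible distance of $\rho_n^{\otimes3}\otimes{\rho'_n}^{\otimes2}$.*

*Proof.* Condition also on the types $x,y,y'$ of $v,u,u'$. At cost $O(p)$, assume that $uu'$ is not an edge. The *trace* of another vertex is its set of neighbors in $\{v,u,u'\}$.

By (P1), making the number of vertices with nonempty trace Poisson costs $O(p)$. The numbers of vertices with each given type and nonempty trace are then independent Poisson variables. Given their types, the edges among these vertices remain independent.

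*Cases (f)-(h).* Here $np^2$ is negligible. At cost $O(np^2)$, no trace has more than one element. By (P2), at the same cost we may take the mean number of vertices with trace $\{v\}$ and type $z$ to be $np\,\nu_x(z)$, where $\nu_x(z)=\nu(z)B(x,z)$. We do the same for $u$ and $u'$.

The isomorphism types of $L_v,L_u,L_{u'}$ are now independent. Each of these graphs consists of one or two isolated vertices together with a sample of $G(N,pB)$, where $N\sim\mathrm{Po}(np)$ and the type law is $\nu_x$, $\nu_y$ or $\nu_{y'}$. We compare this sample with $G(N,p)$.

- In (f), both graphs are edgeless except with probability $O(n^2p^3)$.
- In (g), both have maximum degree at most one except with probability $O(n^3p^5)$, so it suffices to compare edge counts. Let $\Lambda$ be the expected edge count given the types. Given $N$, it has mean $p\binom N2$ because $\Delta\equiv1$, and it has variance $O(p^2N^3)$. By (P1) and (P2), both edge counts are within $O(p+\sqrt{Np})$ of $\mathrm{Po}(p\binom N2)$.
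- In (h), 3-balance gives the hypothesis of Lemma 3, so the cost is $O(\sqrt{Np})$.

All these costs are negligible after averaging over $N$. For $j\le2$, the graph $G(N,p)$ with $j$ extra isolated vertices is within $O(np^2)$ of $G(N+j,p)$. By (P3), the latter is within $O((np)^{-1/2})$ of $G(N,p)$. We take the law of this last graph as $\rho_n$.

*Degrees in cases (a)-(e).* Write $\deg v=2+X+Y$. Here $X$ counts the vertices with trace $\{v\}$, and $Y$ counts those with a larger trace containing $v$. The variable $X$ is Poisson with mean $(1-o(1))np$. It is independent of $Y$ and the other four coordinates jointly, while $\operatorname{Var}Y=O(np^2)$.

By (P3) and the row condition, at cost $O(\sqrt p+(np)^{-1/2})$ we may replace $\deg v$ by an independent $\mathrm{Po}((n-3)p)$ variable. We then do the same for $u$ and $u'$. This settles (a).

It remains to treat the graphs on the sets $U$ and $U'$ of vertices whose traces contain $\{v,u\}$ and $\{v,u'\}$, respectively. In (b), both sets are empty except with probability $O(np^2)$.

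In (c)-(e), put $\mu=(n-3)p^2$. By 3-balance, $|U|\sim\mathrm{Po}(\mu)$, and the types in $U$ are independent with law $\nu_{xy}(z)=\nu(z)B(x,z)B(y,z)$. The same holds for $U'$ with $y'$ in place of $y$. If $B$ is 4-balanced, these laws satisfy the hypothesis of Lemma 3.

*Cases (c) and (d).* At cost $O(np^3)$, discard $U\cap U'$ and use (P2) to restore the mean number of vertices of each type. The two graphs become independent, each with $N\sim\mathrm{Po}(\mu)$ vertices. In (c), they are edgeless except with probability $O(n^2p^5)$. In (d), Lemma 3 replaces each by $G(N,p)$ at average cost $O(\sqrt{np^3})$. These costs are negligible.

*Case (e).* Let $\Lambda$ be the expected number of edges in $U$ given all traces and types. By 4-balance, the values of $B-1$ on distinct pairs of $U$ have mean zero and are uncorrelated. Given $|U|$, the variable $\Lambda$ thus has mean $p\binom{|U|}2$ and variance $O(p^2|U|^2)$. Also $\mathbb E|U\cap U'|=O(p\mu)$. By the inequalities of Markov and Chebyshev, except with negligible probability,

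$$\frac\mu2\le|U|\le2\mu,\qquad|U\cap U'|\le\sqrt p\,\mu,\qquad\Big|\Lambda-p\binom{|U|}2\Big|\le p^{3/4}\mu,$$

and likewise for $U'$. Condition on traces and types satisfying these bounds. Since $p^{1/4}\mu\to\infty$, we have $\Lambda=\Theta(p\mu^2)$.

The two edge counts have the form $X+Y$ and $X'+Y$, where $Y$ counts edges inside $U\cap U'$ and $X,X',Y$ are independent. By (P1), we may take all three to be Poisson. Then $\mathbb EY=O(p^2\mu^2)$ and $\mathbb EX=\Theta(p\mu^2)$, so (P3) makes the two counts independent at cost $O(\sqrt p)$. By (P2), changing their means to $p\binom{|U|}2$ and $p\binom{|U'|}2$ costs $O(p^{1/4})$.

The resulting conditional law depends only on $(|U|,|U'|)$. Finally, apply (P3) to $|U|=|U\setminus U'|+|U\cap U'|$. This makes the two sizes independent $\mathrm{Po}(\mu)$ variables at cost $O(\sqrt p)$. □

**Lemma 5.** *In each of the cases (a)-(h), $B$ is invisible to the stated view.*

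*Proof.* In (a)-(e), the view is a function of $(\sigma_v,\tau_{vu})$. In (f)-(h), this holds when $u$ is isolated in $L_v$, which fails with conditional probability $O(np^2)$. Write $\omega(\sigma,\tau)$ for the resulting coefficient, extended arbitrarily to impossible arguments.

Define functions that do not depend on $B$ by $F_0=0$ and

$$\psi_t(\sigma,\sigma',\tau)=\mathrm{MSG}_t\big(F_t(\sigma),F_t(\sigma'),\omega(\sigma,\tau)\big),$$

$$\bar\psi_t(\sigma)=\mathbb E_{\sigma'\sim\rho_n,\,\tau\sim\rho'_n}\,\psi_t(\sigma,\sigma',\tau),\qquad F_{t+1}(\sigma)=\mathrm{COMBINE}_t\big(F_t(\sigma),\bar\psi_t(\sigma)\big).$$

Put $Z_u=\psi_t(\sigma_v,\sigma_u,\tau_{vu})-\bar\psi_t(\sigma_v)$. Under the product law of Lemma 4, $\langle Z_u,Z_{u'}\rangle$ has mean zero. Since $vu$ and $vu'$ are both edges with probability $p^2$,

$$\mathbb E\Big\|\sum_{u\in\mathcal N(v)}Z_u\Big\|^2=O\big(np+\varepsilon n^2p^2\big),\tag{9}$$

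where $\varepsilon$ is negligible and does not depend on $t$. By Chernoff's bound, all degrees are $(1+o(1))np$ except with negligible probability. Hence the average of $Z_u$ over $\mathcal N(v)$ has negligible expected norm.

Let $\delta_t=\mathbb E\frac1n\sum_v\|h_v^{(t)}-F_t(\sigma_v)\|$. When the degrees are as above, averaging first over $u\in\mathcal N(v)$ and then over $v$ gives each $u$ weight $(1+o(1))/n$. The Lipschitz bounds therefore yield

$$\delta_{t+1}\le C(\delta_t+\varepsilon'),$$

with $C$ constant and $\varepsilon'$ negligible. As $\delta_0=0$ and $\ell=o(\log n)$, we get $\delta_\ell\to0$.

Eq. 9 also holds for $Z_u=F_\ell(\sigma_u)-\mathbb E_{\rho_n}F_\ell$. Averaging over $v$ shows that the output is within $o(1)$ of $\mathbb E_{\rho_n}F_\ell$ in expected distance. The constant model meets the assumptions of every case, so the same is true on $G(n,p)$. □

For the necessity part, write $\mathsf t(F,B)=\mathbb E\prod_{ij\in E(F)}B(x_i,x_j)$, where the $x_i$ are independent with law $\nu$.

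**Lemma 6.** *Let $r\in\{1,2\}$, with $L=L_v$ if $r=1$ and $L=L_{vu}$ if $r=2$. Put $\mu_F=(np^r)^{|V(F)|}p^{e(F)}$, and suppose that $\mu_{F'}\ge1$ for every subgraph $F'$ of $F$. If $B$ is invisible to a view that determines the number of copies of $F$ in $L$, then $\mathsf t(K_r\vee F,B)=1$. The conclusion also holds for the count view when $r=2$, $F=2K_2$ and $\alpha\le2/5$.*

*Proof.* Let $X$ be the number of injective homomorphisms $F\to L$, divided by $\mu_F$. When $r=2$, condition on $vu$ being an edge. Then $\mathbb EX\to\mathsf t(K_r\vee F,B)$. Pairs of copies that intersect in $F'$ contribute $O(1/\mu_{F'})$ to $\mathbb EX^2$, so $\mathbb EX^2=O(1)$.

For fixed $b>0$, use the one-layer network that averages $\omega=\min(X,b)/b$. Since degrees concentrate, its expected output is $\mathbb E\min(X,b)/b+o(1)$. By invisibility, the values of $\mathbb E\min(X,b)$ in the two models differ by $o(1)$. In both models, truncation changes the mean by at most $\mathbb EX^2/b$. Letting $n\to\infty$ and then $b\to\infty$ proves the first claim.

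For the last claim, let $e$ be the number of edges of $L_{vu}$. The count view determines $4e(e-1)/(n^4p^{10})$. This differs from $X$ only by the contribution of pairs of adjacent edges. That contribution has mean $O(n^3p^8/(n^4p^{10}))=o(1)$, so the same argument applies. □

We can now prove the theorem.

*Sufficiency.* Every pattern is realized by the block model with $\nu=\pi$ and $B(a,b)=P(a,b)/(\pi_a\pi_b)$. For a trivial pattern, this model generates $G(n,p)$ itself. Theorem 2 supplies the models needed for $\mathcal T$, $\mathcal E_3$ and $\mathcal E_4$. Lemma 5 now gives every entry of Table 1, since invisibility to the overlap view implies invisibility to the count view.

*Necessity for the count and overlap views.* Let $B$ be invisible, and take expectations under its edge law. Lemma 6 with $r=2$ gives the following.

- For $\alpha\le1/2$, the choices $F=K_1,2K_1$ give $\mathbb E\kappa_3=\mathbb E\kappa_3^2=1$. Hence $\kappa_3\equiv1$.
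- For $\alpha\le2/5$, the choices $F=K_2,2K_2$ give $\mathbb E\kappa_4=\mathbb E\kappa_4^2=1$. Hence $\kappa_4\equiv1$.

*Necessity for the subgraph view.* Lemma 6 with $r=1$ gives the following.

- For $\alpha\le2/3$, the choices $F=K_2,2K_2$ give $\mathbb E_\nu\Delta=\mathbb E_\nu\Delta^2=1$. Hence $\Delta\equiv1$, and also $\mathbb E\kappa_3=1$.
- For $\alpha\le3/5$, take $F=K_{1,2}$. Since $K_1\vee K_{1,2}=K_2\vee2K_1$, we obtain $\mathbb E\kappa_3^2=1$. Hence $\kappa_3\equiv1$.

By Eq. 7, this proves all entries $\mathcal T$, $\mathcal E_3$ and $\mathcal E_4$.

*The entries $\mathcal I$.* Take $r=1$ for the subgraph view. Take $r=2$ for the overlap view, or for the count view with 4-cycles. Suppose that $\alpha\le1/(r+1)$. Lemma 6 then applies to $F=C_4$, so $\mathsf t(K_r\vee C_4,B)=1$.

For a clique $K=(x_1,\dots,x_r)$ of $B$, put $\nu_K(z)=\nu(z)\prod_iB(x_i,z)$. The identities just proved show that $\nu_K$ is a probability law and that $B$ has mean 1 under $\nu_K\otimes\nu_K$.

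Regard $B$ as a symmetric operator on $L^2(\nu_K)$, with eigenvalues $\lambda_i$. The constant function has Rayleigh quotient 1, so the 4-cycle density $\sum_i\lambda_i^4$ is at least 1. Equality forces one eigenvalue 1, with constant eigenfunction, and all other eigenvalues 0. In other words, it forces $B=1$ on the support of $\nu_K\otimes\nu_K$.

The number $\mathsf t(K_r\vee C_4,B)$ is an average of these 4-cycle densities with positive weights. Equality must therefore hold for every $K$. Since $\kappa_{r+2}\equiv1$, every pair with $B(z,z')>0$ lies in the support of some $\nu_K\otimes\nu_K$. Thus all entries of $B$ are 0 or 1. The row condition forces $B\equiv1$, and the pattern is trivial. □

### Proof for Theorem 4

*(1) implies (2).* Use the graphs of Eq. 5. A clique of size $j<k$ in $H_R$ has distinct indices $i_1,\dots,i_j$, and its types form a clique of $B$.

Consider a uniformly random vertex $(z,i,f)$. Its index differs from all of $i_1,\dots,i_j$ with probability $1-j/R$, and $f(i_1),\dots,f(i_j)$ are independent and uniform. By Eq. 1, it is a common neighbor of the clique with probability

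$$\Big(1-\frac jR\Big)\sum_z\nu(z)\prod_{l=1}^jpB(x_l,z)=\Big(1-\frac jR\Big)p^j.$$

The same formula holds in $G_R$, which has the same order. By induction on the layers, the feature of an ordered clique depends only on its size and is the same in both graphs. The outputs therefore agree.

The graph $H_R$ is regular, and its edge density between types $x$ and $y$ is $(1-1/R)pB(x,y)$. Hence it has pattern $P$.

In $G_R$, any fixed number of independent uniform vertices have distinct indices with probability $1-O(1/R)$. Given distinct indices, their adjacencies depend on disjoint coordinates, so they are independent and each has probability $p$. Thus $(G_R)$ is $p$-quasirandom. This works for every rational $0<p\le1/\max B$.

*(2) implies (1).* For an ordered edge $e$, let $c(e)$ be its number of extensions to an ordered $k$-clique. A clique network of order $k$ can output $\mathbb Ec^2/(\mathbb Ec)^2$, where the edge is uniform, or report that there is no $k$-clique.

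Let $F$ consist of two copies of $K_k$ sharing an edge. In terms of homomorphism densities, the ratio for $G_R$ is

$$\frac{\mathsf t(F,G_R)\,\mathsf t(K_2,G_R)}{\mathsf t(K_k,G_R)^2}\longrightarrow1.$$

The ratio is the same for $H_R$. By Cauchy–Schwarz, the law on ordered edges of $H_R$ proportional to $c(e)$ is within $o(1)$ of uniform.

The community labels of a uniformly random ordered $k$-clique of $H_R$ are therefore exchangeable, with pair marginal tending to $P$. A convergent subsequence of these laws on $[c]^k$ gives an exchangeable extension of $P$. □
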